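# ASYMPTOTIC NORMALITY OF KERNEL-TYPE QUANTILE ESTIMATORS UNDER CENSORING WITHOUT SMOOTHNESS CONDITIONS, AND ITS EXACT COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel-type quantile estimator $Q_n(p)$ from randomly right-censored data is considered, with the product-limit quantile function cut off at a fixed time $\tau$. The lifetime distribution $F_0$ may be discrete, singular or mixed. It is required only that lifetimes can both precede and reach $\tau$ and that censoring times can reach $\tau$. The kernel $K$ is bounded, symmetric and unimodal, and the bandwidth $h_n$ tends to zero.

If $\log K$ is uniformly continuous and $nh_n^2\to\infty$, then $Q_n(p)$, centered at the smoothed quantile, is asymptotically normal for every such pair of distributions. Its standardized moments converge, and a Greenwood-type variance estimator and the bootstrap are consistent. The condition on $K$ is necessary for normality to hold for all these distributions and bandwidths. Kernels with finite support fail for every bandwidth sequence, and the Gaussian kernel succeeds exactly when $nh_n^4\to\infty$.

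The cost of normality is then determined over all estimators. On the class of distributions with a bounded density and $p<F_0(\tau)<1$, some estimator $\tilde Q_n$ is everywhere asymptotically normal with $F_0(\tilde Q_n)-p=O_P(r_n)$ if and only if $n^{1/2}r_n/\log n\to\infty$. For no rate $r_n\to0$ can the centering always be the true quantile.

*Key words:* random censorship, kernel function, nonregular quantiles, Berry–Esseen bound, mean square convergence.

## 1. INTRODUCTION AND PRELIMINARIES

Let $F_0$ be a lifetime distribution with quantile function $Q^0(t)=\inf\{x:F_0(x)\ge t\}$, fix $0<p<1$, and put $\xi_p=Q^0(p)$. The sample quantile is asymptotically normal when $F_0$ has a positive derivative at $\xi_p$. Otherwise it can have other limits (Smirnov, 1952), and the bootstrap can fail (Huang, Sen and Shao, 1996; Jentsch and Leucht, 2016). Irregular distributions arise naturally when failures are recorded at or near inspection times.

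Kernel smoothing of sample quantiles was suggested by Parzen (1979), and its asymptotic normality was studied by Falk (1985) and Yang (1985). Padgett (1986) introduced the estimator $Q_n(p)$ for censored data. Lio and Padgett (1985) observed that centering it at a smoothed quantile removes the condition on the rate of the bandwidth, and they studied its mean square convergence. Xiang (1995) obtained deficiency results, and Zhou, Sun and Ren (2000) gave a Berry–Esseen type bound. These results all assume a positive density at $\xi_p$ and some further smoothness.

Without a density, the closest results concern linear functions of uncensored order statistics with a *fixed* weight function. Stigler (1973) showed that a trimmed mean can have a nonnormal limit, and Stigler (1974) showed that smooth weights restore normality. Mason and Shorack (1992) gave necessary and sufficient conditions. A fixed weight function, however, does not in general give a consistent estimator of $\xi_p$. For discrete distributions, Ma, Genton and Parzen (2011) obtained normal limits by changing the target to a mid-quantile.

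In this paper it is shown that, for suitable kernels, the centering of Lio and Padgett removes every smoothness condition on $F_0$ (Section 2). The same estimator keeps the usual normal limit about $\xi_p$ when $F_0$ is smooth. Section 3 identifies the symmetric unimodal kernels with this property; the deciding feature is the tail of the kernel. Section 4 gives the mean squared error. Section 5 shows that, on the class of bounded densities, normality at every distribution costs *any* estimator more than a factor $\log n$ in the accuracy of the attained level. It also shows that the Laplace kernel attains every rate not excluded by this bound.

To define the estimator, let $X_1^0,\dots,X_n^0$ be a random sample from $F_0$, and let $U_1,\dots,U_n$ be an independent random sample of censoring times from $H$. The data are $X_i=\min(X_i^0,U_i)$ and $\Delta_i=I(X_i^0\le U_i)$. The product-limit estimator is
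$$\hat F_n(x)=1-\prod_{z\le x}(1-d_z/Y_z),$$
where $z$ runs over the observed failure times, $d_z$ is the number of failures at $z$, and $Y_z=\#\{i:X_i\ge z\}$. Fix $\tau>0$, and put
$$\hat Q_n(t)=\min\big(\tau,\inf\{x:\hat F_n(x)\ge t\}\big),\qquad w(t)=h_n^{-1}K\big((t-p)/h_n\big).$$
The estimator and its centering are
$$Q_n(p)=\int_0^1\hat Q_n(t)w(t)\,dt,\qquad Q^0(p,h_n)=\int_0^1\min\big(\tau,Q^0(t)\big)w(t)\,dt. \tag{1.1}$$
Theorem 4.2 gives conditions under which the cutoff can be dropped.

The following conditions will be used.

- (h.1) $h_n\to0$.
- (h.2) $nh_n^2\to\infty$.
- (K.1) $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$, with $K(0)=K(0+)<\infty$.
- (K.2) $K>0$, and $\log K$ is uniformly continuous on the real line.
- (F.1) $0<P(X_1^0<\tau)<1$ and $P(U_1\ge\tau)>0$.

Conditions (K.1) and (F.1) are assumed throughout. The Laplace kernel $e^{-|u|}/2$ and the logistic kernel satisfy (K.2). Condition (F.1) allows ties of every kind.

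A sequence $W_n$ is called *asymptotically normal* if $(W_n-m_n)/s_n\to N(0,1)$ in distribution for some constants $m_n$ and $s_n>0$, which may depend on $F_0$ and $H$. The standard normal distribution function is $\Phi$, and $\|\cdot\|_k$ is the $L^k$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

The proofs use the quantile transformation. Write $X_i^0=Q^0(R_i)$ with $R_i$ uniform on $(0,1)$, and put $V_i=F_0(U_i)$, so that $\Delta_i=I(R_i\le V_i)$. Let $\Gamma_n$ be the product-limit estimator from the $R_i$ censored by the $V_i$. On this scale the $d_z$ failures tied at $z$ have risk sets of sizes $Y_z,Y_z-1,\dots,Y_z-d_z+1$. Their factors telescope, so $\hat F_n=\Gamma_n\circ F_0$ almost surely.

Put $T=F_0(\tau-)$ and $J(t)=\int_t^1w(s)\,ds$. Let $\nu$ be the image under $F_0$ of Lebesgue measure on $[0,\tau)$. By Fubini's theorem,
$$Q_n(p)=\int J(\Gamma_n(t))\,\nu(dt),\qquad Q^0(p,h_n)=\int J(t)\,\nu(dt). \tag{1.2}$$
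The measure $\nu$ is carried by $[0,T]$, and $\nu((0,T])>0$ by (F.1).

## 2. ASYMPTOTIC NORMALITY

For $0\le t\le T$, let
$$Y(t)=\#\{i:\min(R_i,V_i)\ge t\},\qquad N(t)=\#\{i:R_i\le t,\ \Delta_i=1\},\qquad y(t)=EY(t)/n.$$
Then $y(t)\ge P(X_1\ge\tau)>0$. Define
$$v(s,t)=(1-s)(1-t)\int_0^{s\wedge t}\frac{du}{(1-u)y(u)},$$
$$\hat v(s,t)=n(1-\Gamma_n(s))(1-\Gamma_n(t))\int_0^{s\wedge t}\frac{I(Y>1)\,dN}{Y(Y-1)}.$$
By the same telescoping, $n^{-1}\hat v(F_0(x),F_0(x'))$ is Greenwood's estimator of the covariance of $\hat F_n(x)$ and $\hat F_n(x')$. Put
$$\sigma_n^2=\frac1n\iint w(s)w(t)v(s,t)\,\nu(ds)\nu(dt),$$
$$\hat\sigma_n^2=\frac1n\iint w(\Gamma_n(s))w(\Gamma_n(t))\hat v(s,t)\,\nu(ds)\nu(dt).$$
Thus $\hat\sigma_n^2$ is computable from the data. It is the integral over $[0,\tau)^2$ of $w(\hat F_n(x))w(\hat F_n(x'))$ times Greenwood's covariance.

When $K>0$, the kernel and bandwidth enter the bounds only through
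$$\omega_n=\sup\{|\log w(s)-\log w(t)|:\ s,t\in[0,1],\ |s-t|\le n^{-1/2}\}.$$
Conditions (K.2) and (h.2) imply $\omega_n\to0$.

For $0<\delta<p$, let $\mathcal P_\delta$ consist of the pairs $(F_0,H)$ satisfying (F.1) and
$$P(X_1\ge\tau)\ge\delta,\qquad \delta\,\nu((0,\delta))\le\nu([\delta,2p-\delta]). \tag{2.1}$$
The second requirement holds, for example, if $F_0$ takes values in $[\delta,2p-\delta]$ on a fraction $\delta$ of $[0,\tau)$.

*Every pair satisfying (F.1) belongs to $\mathcal P_\delta$ for all small $\delta$.* Indeed, if $\nu((0,2p))=0$, both sides of the second inequality vanish. Otherwise, as $\delta\to0$, the left side tends to zero and the right side has a positive limit.

**THEOREM 2.1.** *Suppose $K>0$, and let $\gamma>0$. There is a constant $C$, depending only on $\delta$ and $\gamma$, such that for all $n\ge2$, all $h_n>0$ and all $(F_0,H)\in\mathcal P_\delta$,*
$$\sup_z\left|P\left(\frac{Q_n(p)-Q^0(p,h_n)}{\sigma_n}\le z\right)-\Phi(z)\right|\le C\big(\omega_n+n^{\gamma-1/2}\big). \tag{2.2}$$
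*The same bound holds with $\hat\sigma_n$ in place of $\sigma_n$, the ratio being set to zero if $\hat\sigma_n=0$. In particular, under (K.2) and (h.2), both ratios converge in distribution to $N(0,1)$ for every pair satisfying (F.1).*

Two lemmas are needed. In them and in the proof of the theorem, constants depend only on $\delta$, $\gamma$ and the order of a moment. Let $M(t)=N(t)-\int_0^tY(u)(1-u)^{-1}du$ be the counting process martingale, and put
$$e(t)=n^{1/2}(\Gamma_n(t)-t),\qquad b(t)=n^{-1/2}(1-t)\int_0^t\frac{dM}{y},$$
$$D=1+n^{-1/2}\sup_{t\le T}|Y(t)-EY(t)|+n^{-1/2}\sup_{t\le T}|N(t)-EN(t)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(D>x)\le Ce^{-cx^2}$. The process $b$ is $n^{-1/2}$ times a sum of independent, identically distributed, centered processes that are bounded by $2\delta^{-2}$ and have covariance $v$.

**LEMMA 2.1.** *On $\mathcal P_\delta$, for $s,t\le T$ and $k\ge2$,*
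$$|e(t)|\le CD,\qquad \|e(t)-b(t)\|_k\le Cn^{-1/2}.$$
*Also, $|\hat v(s,t)-v(s,t)|\le CDn^{-1/2}$ on the event $\mathcal E=\{D\le\delta n^{1/2}/4\}$.*

PROOF. On $\mathcal E$ one has $Y\ge3\delta n/4\ge2$ throughout $[0,T]$. For $j=1,2$,
$$\int_0^t\Big(\frac nY\Big)^j\frac{dN}n=\int_0^t\frac{du}{(1-u)y(u)^{j-1}}+O(Dn^{-1/2}). \tag{2.3}$$
To obtain this, first replace $n/Y$ by $1/y$. Then replace $N$ by $EN$, integrating by parts against the bounded monotone function $y^{-j}$.

The case $j=1$ shows that $m(t)=\int_0^tdM/Y$ is $O(Dn^{-1/2})$. Taking logarithms in the product gives $1-\Gamma_n(t)=(1-t)\exp\{-m(t)+O(n^{-1})\}$. Hence, on $\mathcal E$,
$$e(t)=n^{1/2}(1-t)m(t)+O(D^2n^{-1/2}). \tag{2.4}$$
This gives the bound on $e$, and with the case $j=2$ of (2.3) it gives the bound on $\hat v$. Off $\mathcal E$, one has $|e|\le n^{1/2}\le4D/\delta$.

The predictable process $g=1/\max(Y,\delta n/2)-1/(ny)$ satisfies $|g|\le CDn^{-3/2}$. The quadratic variation of $\int g\,dM$ is therefore $\int g^2dN\le CD^2n^{-2}$. By the Burkholder–Davis–Gundy inequality, $\|\int_0^tg\,dM\|_k\le C/n$. On $\mathcal E$, (2.4) says that
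$$e(t)-b(t)=n^{1/2}(1-t)\int_0^tg\,dM+O(D^2n^{-1/2}).$$
Finally, $|e-b|\le Cn^{1/2}$ always, and $P(\mathcal E^c)\le Ce^{-cn}$. The moment bound follows. ∎

Next let $A=\int_{(0,T]}w\,d\nu$, and let $\pi(dt)=A^{-1}w(t)\nu(dt)$, a probability measure on $(0,T]$. Put
$$\rho^2=\iint v\,d\pi\,d\pi,\qquad S_n=\frac{Q_n(p)-Q^0(p,h_n)}{\sigma_n},\qquad \kappa=\omega_n+n^{-1/2}.$$
Then $\sigma_n=A\rho n^{-1/2}$. The factor $A$ may tend to infinity or be exponentially small. The next lemma shows that the remainder carries the same factor.

**LEMMA 2.2.** *On $\mathcal P_\delta$, one has $\delta^5/4\le\rho^2\le\delta^{-2}$ and*
$$\Big|S_n+\rho^{-1}\int e\,d\pi\Big|\le C\kappa D^2\exp(C\kappa D). \tag{2.5}$$
*If $\kappa D\le\delta/4$, then $|\hat\sigma_n^2/\sigma_n^2-1|\le C\kappa D$.*

PROOF. By (K.1), $w\le w(\delta)$ on $(0,\delta)$ and $w\ge w(\delta)$ on $[\delta,2p-\delta]$. Thus (2.1) gives $\delta\pi((0,\delta))\le\pi([\delta,1])$, and so $\pi([\delta,1])\ge\delta/2$. Since $\delta^2(s\wedge t)\le v(s,t)\le\delta^{-2}$ on $[0,T]^2$, the bounds on $\rho$ follow.

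Mass of $\nu$ at zero does not contribute to $S_n$ or $\hat\sigma_n$, since $\Gamma_n(0)=0$ and $\hat v(0,t)=0$. By (1.2),
$$S_n=-\frac{n^{1/2}}{\rho}\int\left\{\int_t^{\Gamma_n(t)}\frac{w(s)}{w(t)}\,ds\right\}\pi(dt).$$
For $s$ between $t$ and $\Gamma_n(t)$,
$$|\log(w(s)/w(t))|\le\omega_n(1+|e(t)|)\le C\kappa D.$$
The inequality $|\exp(x)-1|\le|x|\exp|x|$ now gives (2.5).

When $\kappa D\le\delta/4$, the event $\mathcal E$ occurs. Then $w(\Gamma_n(t))/w(t)=1+O(\kappa D)$ and $\hat v=v+O(\kappa D)$, uniformly. Integration gives $n\hat\sigma_n^2/A^2=\rho^2+O(\kappa D)$. ∎

PROOF OF THEOREM 2.1. Let $L_n=-\rho^{-1}\int b\,d\pi$. This is a standardized sum of independent, identically distributed, uniformly bounded variables. By the Berry–Esseen theorem its distribution function is within $Cn^{-1/2}$ of $\Phi$.

Let $S$ denote either ratio in the theorem. For a small constant $c$, the lemmas show that on $\{\kappa D\le c\}$,
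$$|S-L_n|\le C\kappa D^2+\rho^{-1}\Big|\int(e-b)\,d\pi\Big|.$$
By Markov's inequality, $P(\kappa D>c)\le C\kappa$. By Minkowski's inequality and Lemma 2.1 with $k\ge1/(2\gamma)$, the last term exceeds $n^{\gamma-1/2}$ with probability at most $Cn^{-1/2}$. Hence
$$|P(S\le z)-P(L_n\le z)|\le C\kappa+P\big(|L_n-z|\le C\kappa D^2+n^{\gamma-1/2}\big). \tag{2.6}$$

Divide the sample into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $D_1,D_2$ be the corresponding versions of $D$. Then $D\le D_1+D_2$, so the last probability in (2.6) is at most
$$\sum_{j=1}^2P\big(|L_n-z|\le4C\kappa D_j^2+n^{\gamma-1/2}\big).$$
In the $j$th term, condition on the $j$th part and apply the Berry–Esseen theorem to the other part. The conditional probability is at most $C(\kappa D_j^2+n^{\gamma-1/2})$. Since $ED_j^2\le C$, the theorem follows. ∎

If $\log K$ is Lipschitz and $h_n\le n^{-\gamma}$, the bound (2.2) is $O(n^{-1/2}h_n^{-1})$. This order is attained. Take the Laplace kernel, no censoring, and $\nu$ concentrated at one point $t>p$. Outside an event of exponentially small probability,
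$$S_n=\{\exp(aL_n)-1\}/a,\qquad a=\{t(1-t)/(nh_n^2)\}^{1/2}.$$
Under (h.1) and (h.2), it follows that $P(S_n\le1)=\Phi(1)-a\Phi'(1)/2+o(a)$.

**COROLLARY 2.1.** *Suppose (h.1), (h.2) and (K.2) hold.*

*(a) For two independent samples whose sizes tend to infinity, the difference of the two centered estimators, divided by the square root of the sum of their estimated variances, converges to $N(0,1)$. The convergence is uniform over pairs in $\mathcal P_\delta$.*

*(b) Let $Q_n^B(p)$ be computed from $n$ pairs drawn with replacement from the data. For every $(F_0,H)$ satisfying (F.1), the Kolmogorov distance between the conditional law of $Q_n^B(p)-Q_n(p)$ and the law of $Q_n(p)-Q^0(p,h_n)$ tends to zero in probability.*

*(c) Suppose also that $\xi_p<\tau$, that $F_0$ has a positive Lipschitz density $f_0$ near $\xi_p$, that $\int u^2K(u)\,du<\infty$, and that $nh_n^4\to0$. Then $n^{1/2}(Q_n(p)-\xi_p)\to N(0,v(p,p)/f_0^2(\xi_p))$, which is the limit law of the product-limit quantile.*

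PROOF. By Lemma 2.2, $\hat\sigma_n/\sigma_n\to1$ in probability, uniformly on $\mathcal P_\delta$. Part (a) follows, because Kolmogorov distance is invariant under scaling and subadditive over independent sums.

For (b), resampling the pairs amounts to sampling from the random censorship model given by the product-limit estimators of $F_0$ and $H$ (Efron, 1981). In that model the centering is $Q_n(p)$ and the scale is $\hat\sigma_n$. It therefore suffices to show that the estimated pair belongs to a fixed $\mathcal P_\delta$ with probability tending to one.

Choose $\delta<\min(p,T)$ with $P(X_1\ge\tau)\ge2\delta$. If $\nu((0,2p))>0$, take $\delta$ so small that also $\nu([2\delta,2p-2\delta])\ge\delta\tau$. With probability tending to one, at least $\delta n$ observations reach $\tau$ and $\sup_{t\le T}|\Gamma_n(t)-t|\le\delta$. The estimated version of $\nu$ then gives mass at least $\delta\tau$ to $[\delta,2p-\delta]$ or, if $\nu((0,2p))=0$, no mass to $(0,\delta)$. In either case (2.1) holds.

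For (c), extend $q(t)=\min(\tau,Q^0(t))$ by zero outside $(0,1)$. Then $|q(p+x)-\xi_p-x/f_0(\xi_p)|\le Cx^2$ for all real $x$, so $Q^0(p,h_n)-\xi_p=O(h_n^2)$. Near $p$ the measure $\nu$ has the continuous density $1/f_0(Q^0(t))$. Away from $p$, $w\to0$ uniformly by (K.1). Thus $A\to1/f_0(\xi_p)$ and $\rho^2\to v(p,p)$. ∎

The Laplace kernel with $h_n=n^{-1/3}$ meets all the kernel and bandwidth conditions of the corollary.

## 3. NECESSITY OF THE CONDITIONS ON $K$ AND $h_n$

Call $(K,\{h_n\})$ *universal* if $Q_n(p)$ is asymptotically normal, under some centering and scaling, for every $(F_0,H)$ satisfying (F.1).

**THEOREM 3.1.** *Consider kernels satisfying (K.1) and bandwidths satisfying (h.1).*

*(a) If $(K,\{h_n\})$ is universal, then (h.2) holds.*

*(b) $(K,\{h_n\})$ is universal for every sequence satisfying (h.2) if and only if (K.2) holds.*

*(c) If $K$ has finite support, then $(K,\{h_n\})$ is never universal.*

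*(d) If $K(u)$ is proportional to $\exp(-|u|^\beta)$ with $\beta\ge1$, then $(K,\{h_n\})$ is universal if and only if $nh_n^{2\beta}\to\infty$.*

*The counterexamples need no censoring, and in (b) and (c) they have continuous $F_0$.*

PROOF. Sufficiency in (b) follows from Theorem 2.1. So does sufficiency in (d), where $\omega_n\le\beta n^{-1/2}h_n^{-\beta}$.

For the remaining assertions suppose there is no censoring, so that $\Gamma_n$ is the uniform empirical distribution function. Every measure $\nu$ of mass $\tau$ on an interval $(0,T]$, $T<1$, arises from a distribution satisfying (F.1). One takes $F_0(x)=\inf\{t:\nu([0,t])>x\}$ for $0\le x<\tau$ and spreads the remaining probability uniformly over $[\tau,2\tau]$. This $F_0$ is continuous if the support of $\nu$ is $[0,T]$. Multiplying $\nu$ by a constant only rescales (1.2), so its total mass may be ignored.

Write $\mu(x,x')=\int_x^{x'}K$ and $\sigma^2=p(1-p)$, and let $Z$ be standard normal. Let $q(z)$ denote the quantile of order $\Phi(z)$ of a given random variable. For $\theta>0$, call the variable *$\theta$-skew* if
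$$q(1)-q(0)>(1+\theta)\{q(0)-q(-1)\}.$$
An asymptotically normal sequence has only finitely many $\theta$-skew terms. Also, a $\theta$-skew variable remains so after the addition of any variable bounded by a sufficiently small constant.

*Part (a).* Let $\nu$ be a unit mass at $p$, and suppose $n^{1/2}h_n\to a<\infty$ along a subsequence. Then $Q_n(p)$ converges in law to $\mu(\sigma Z/a,\infty)$ if $a>0$, and to a Bernoulli$(1/2)$ variable if $a=0$. Both limits are bounded and nondegenerate. The convergence of types theorem excludes asymptotic normality.

*Part (d).* Let $\nu$ be a unit mass at $t\in(p,1)$, and suppose $n^{1/2}h_n^\beta$ is bounded along a subsequence. Then $(\log w)'\le-cn^{1/2}$ near $t$. The quantiles of $Q_n(p)$ are $q(z)=J(t_z)$, where $t_z=t-(z+o(1))an^{-1/2}$ and $a^2=t(1-t)$. Comparing $w$ on each side of $t_0$ with $w(t_0)$ gives, along the subsequence,
$$\liminf\frac{q(1)-q(0)}{q(0)-q(-1)}\ge\frac{a}{\int_0^ae^{-cx}dx}>1.$$

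*Part (b), when $K>0$.* Suppose $\log K$ is not uniformly continuous. There are $\theta>0$, $x_k\ge0$ and $\varepsilon_k\downarrow0$ with $K(x_k)\ge(1+\theta)^3K(x_k+\varepsilon_k)$. Since $K$ is continuous at zero, it may be assumed that $x_k>\varepsilon_k$. By monotonicity,
$$\mu(x_k-\varepsilon_k,x_k)\ge(1+\theta)^3\mu(x_k+\varepsilon_k,x_k+2\varepsilon_k).$$
Hence one of the choices $u_k=x_k$ and $u_k=x_k+\varepsilon_k$ satisfies
$$\mu(u_k-\varepsilon_k,u_k)>(1+\theta)\mu(u_k,u_k+\varepsilon_k). \tag{3.1}$$

Put $T=(1+p)/2$. A measure $\nu=\sum_ka_k\nu_k$ with $a_k>0$ is constructed inductively. Here $\nu_k$ is a unit mass at a point $t_k\in(p,T)$, plus Lebesgue measure on $\{t\in(0,T):|t-p|>1/k\}$. The support of $\nu$ will thus be $[0,T]$.

Suppose $a_1,\dots,a_k$ and $t_1,\dots,t_{k-1}$ have been chosen. Keeping $k$ fixed, let $n\to\infty$ with
$$h=\sigma/(\varepsilon_kn^{1/2}),\qquad t_k=p+u_kh.$$
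Then $J(\Gamma_n(t_k))$ converges in law to $g(Z)$, where $g(z)=\mu(u_k-\varepsilon_kz,\infty)$ is continuous and nondecreasing. All other parts of $\nu_1,\dots,\nu_k$ are at a positive distance from $p$, so their contribution to (1.2) converges in probability to a constant. The quantiles of
$$W_{n,k}=\sum_{j\le k}a_j\int J(\Gamma_n)\,d\nu_j$$
therefore converge to that constant plus $a_kg(z)$. By (3.1), $W_{n,k}$ is $\theta$-skew for large $n$.

Fix such an $n=n_k>n_{k-1}$ with $h<1/k$ and $t_k<T$. This fixes $t_k$ and $h_{n_k}$. The later terms contribute at most $2\sum_{j>k}a_j$ to (1.2). Require this sum to be so small that skewness is preserved. Only finitely many such requirements bear on each $a_j$, so the induction can continue.

For the resulting $\nu$, every $Q_{n_k}(p)$ is $\theta$-skew. Put $h_n=n^{-1/3}$ for all other $n$. Since $n_kh_{n_k}^2=\sigma^2/\varepsilon_k^2$, conditions (h.1) and (h.2) hold.

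*Part (c).* Let the support of $K$ be $[-u,u]$. Use the same induction with $\theta=1$, with the given bandwidths, and with
$$t_k=p+uh_n+\sigma/(2n^{1/2}).$$
The nonnegative variable $J(\Gamma_n(t_k))$ vanishes with probability tending to $\Phi(1/2)$. With probability tending to one, the other terms of $W_{n,k}$ sum exactly to a fixed constant. Thus $q(-1)=q(0)<q(1)$ for large $n$, and the induction proceeds as before. A kernel satisfying (K.1) that vanishes somewhere has finite support, so this also completes (b). ∎

By (d), the Gaussian kernel is universal exactly when $nh_n^4\to\infty$. This is incompatible with the usual condition $nh_n^4\to0$ for negligible bias. Within the family in (d), the two requirements can be met together precisely when $\beta<2$.

## 4. MEAN SQUARE CONVERGENCE

The bounds of Section 2 also determine the mean squared error, with a relative error that is uniform over $\mathcal P_\delta$.

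**THEOREM 4.1.** *Suppose $K>0$ and $\omega_n\le1$. Uniformly on $\mathcal P_\delta$,*
$$E[Q_n(p)-\xi_p]^2=\big\{[Q^0(p,h_n)-\xi_p]^2+\sigma_n^2\big\}\big\{1+O(\omega_n+n^{-1/2})\big\}.$$
*If $\omega_n\to0$, every moment of $S_n$ converges to the corresponding standard normal moment.*

PROOF. By (2.5), Lemma 2.1 and the tail bound for $D$, one has $\|S_n-L_n\|_k\le C\kappa$ for each $k$. The moments of $L_n$ converge because its summands are uniformly bounded. This proves the second assertion.

Put $B_n=Q^0(p,h_n)-\xi_p$. The $L^2$ distance between $Q_n(p)-\xi_p$ and $B_n+\sigma_nL_n$ is at most $C\kappa\sigma_n$. Since $E(B_n+\sigma_nL_n)^2=B_n^2+\sigma_n^2$, the first assertion follows. ∎

Now let $Q_n^\infty(p)$ be defined by (1.1) with $Z_n=\max_iX_i$ in place of $\tau$, as in Lio and Padgett (1985). Its centering is $Q^\infty(p,h_n)=\int_0^1Q^0(t)w(t)\,dt$.

**THEOREM 4.2.** *Let $F_0$ be continuous with finite mean, and suppose (F.1) holds for some $\tau$ with $F_0(\tau)>p$. Let $K$ be the Laplace kernel, and suppose (h.2) holds and $h_n\log n\to0$. Then*
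$$\{Q_n^\infty(p)-Q^\infty(p,h_n)\}/\sigma_n\to N(0,1)$$
*in distribution. The second moment of this ratio tends to one if $EX_1^2<\infty$, and it is infinite otherwise.*

PROOF. Put $a=(T-p)/4$. Continuity of $F_0$ gives $\nu([p,p+a])>0$, so $\sigma_n\ge cn^{-1/2}e^{-a/h_n}$. The two centerings differ by at most $w(T)EX_1^0$, which is $o(\sigma_n)$.

The two versions of $\hat Q_n(t)$ agree for $t\le\Gamma_n(T)$. Therefore
$$|Q_n^\infty(p)-Q_n(p)|\le(Z_n+\tau)J(\Gamma_n(T))\le(Z_n+\tau)\big\{e^{-2a/h_n}+I(D>cn^{1/2})\big\}. \tag{4.1}$$
Since $Z_n=O_P(n)$ and $h_n\log n\to0$, this is $o_P(\sigma_n)$. Normality follows from Theorem 2.1.

Suppose $EX_1^2<\infty$, and use $Z_n^2\le\sum_iX_i^2$. Replacing one observation by an independent copy changes $D$ by at most $2n^{-1/2}$. Hence
$$E[X_i^2I(D>cn^{1/2})]\le EX_1^2\,P(D>cn^{1/2}-2),$$
which is exponentially small in $n$. As $1/h_n=o(n^{1/2})$, the right side of (4.1) is $o(\sigma_n)$ in $L^2$, and Theorem 4.1 applies.

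Conversely, $\hat F_n(Z_n-)\le1-1/n$, so $Q_n^\infty(p)\ge J(1-1/n)X_1$, where $J(1-1/n)>0$. ∎

## 5. THE COST OF NORMALITY FOR ARBITRARY ESTIMATORS

Fix $H$ with $P(U_1\ge\tau)>0$. Let $\mathcal D$ be the class of lifetime distributions that have a bounded density and satisfy $p<F_0(\tau)<1$.

The density may vanish near $\xi_p$, so the accuracy of an estimator $\tilde Q_n$ is measured by the level $F_0(\tilde Q_n)$ that it attains. By Lemma 2.1, the product-limit quantile has level error $O_P(n^{-1/2})$ throughout $\mathcal D$. The next theorem determines how much of this accuracy is compatible with normality. Estimators may be randomized and may depend on $H$, and no uniformity in $F_0$ is required of them.

**THEOREM 5.1.** *Let $r_n>0$.*

*(a) The following are equivalent.*

- *There are estimators $\tilde Q_n$ which, for every $F_0\in\mathcal D$, are asymptotically normal and satisfy*
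$$F_0(\tilde Q_n)-p=O_P(r_n). \tag{5.1}$$
- $n^{1/2}r_n/\log n\to\infty$.

*When these hold, one may take $Q_n(p)$ with the Laplace kernel and $h_n=\min(r_n/\log n,\ n^{-1/3})$.*

*(b) If $r_n\to0$, there are no estimators which, for every $F_0\in\mathcal D$, satisfy (5.1) and are asymptotically normal with centering $\xi_p$.*

The lower bound rests on the following lemma. It says that a nearly normal statistic has almost the same scale under two neighboring distributions.

Three related ideas should be credited. Hirano and Porter (2012) used local experiments to exclude regular and locally unbiased estimators of nondifferentiable functionals. A scale that may change only by a small factor between neighboring data sets is the basis of the smooth sensitivity of Nissim, Raskhodnikova and Smith (2007). Baire's theory was applied to the existence of estimators by Le Cam and Schwartz (1960).

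**LEMMA 5.1.** *Given $c_0,\theta>0$, there are $\varepsilon\in(0,0.01)$ and $B<\infty$ with the following property. Suppose that*
$$P'(G)\le e^{c_0k}P(G)^{1-1/k}\quad\text{for all events }G\text{ and integers }k\ge2. \tag{5.2}$$
*Suppose also that the laws of a statistic $W$ under $P$ and $P'$ are within Kolmogorov distance $\varepsilon$ of $N(m,s^2)$ and $N(m',s'^2)$, respectively. Then*
$$s'\le e^\theta s\qquad\text{and}\qquad|m'-m|\le Bs.$$

PROOF. Otherwise there is a counterexample with $\varepsilon=1/i$ and $B=i$ for every large $i$. By an affine change of $W$, take $m=0$ and $s=1$ in each.

The laws under $P$ then converge to $N(0,1)$. By (5.2) with $k=2$, the laws under $P'$ are tight, so $m_i'$ and $s_i'$ are bounded. For large $i$ it must therefore be the first conclusion that fails. Pass to a subsequence with $m_i'\to m'$ and $s_i'\to s'\ge e^\theta$. In the limit, (5.2) gives
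$$1-\Phi((x-m')/s')\le e^{c_0k}\{1-\Phi(x)\}^{1-1/k}$$
for all $x$ and $k$. Taking logarithms and letting $x\to\infty$ yields $1/s'^2\ge1-1/k$. Thus $s'\le1$, a contradiction. ∎

PROOF OF THEOREM 5.1. *Sufficiency in (a).* The stated bandwidths satisfy (h.1) and (h.2), so normality follows from Theorem 2.1.

Put $\alpha_n=h_n\log n$. Then $\alpha_n\le r_n$ and $\alpha_n\to0$. The weight outside $[p-\alpha_n,p+\alpha_n]$ is $1/n$, so for large $n$,
$$\hat Q_n(p-\alpha_n)-\tau/n\le Q_n(p)\le\hat Q_n(p+\alpha_n)+\tau/n.$$
Since $F_0$ is continuous and $F_0(\tau)>p$, Lemma 2.1 gives
$$F_0(\hat Q_n(p\pm\alpha_n))=p\pm\alpha_n+O_P(n^{-1/2}).$$
As $F_0$ is Lipschitz, (5.1) follows.

*Reduction to an open set of densities.* For the two impossibility assertions, censoring can be regarded as part of the randomization of $\tilde Q_n$. The data may therefore be taken to be uncensored. Suppose that $\tilde Q_n$ is asymptotically normal and satisfies (5.1) throughout $\mathcal D$.

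Let $\mathcal B$ be the set of densities $f$ on $[0,2\tau]$ that are bounded by $2/\tau$ and whose distribution functions $F$ satisfy $F(\tau)=(1+p)/2$. This is a complete metric space under the $L^1$ distance, and its members define distributions in $\mathcal D$. For each integer $i\ge1$, consider the set of $f\in\mathcal B$ such that
$$P_f\big(|F(\tilde Q_n)-p|>ir_n\big)\le0.1\quad\text{for all }n\ge i. \tag{5.3}$$
These sets cover $\mathcal B$ by (5.1).

They are also closed. Convergence in $L^1$ implies uniform convergence of $F$ and, for fixed $n$, convergence in total variation of the law of $\tilde Q_n$. The probability in (5.3) is thus lower semicontinuous in $f$. By Baire's theorem, (5.3) holds for one fixed $i$ on a nonempty open subset $\mathcal O_1$ of $\mathcal B$.

Put $c_p=\max\{1/p,2/(1-p)\}$ and $c_0=2c_p^2$. Let $\theta>0$, which will be specified below and may depend on $i$. Take $\varepsilon$ and $B$ from Lemma 5.1.

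Let $d_n(f)$ be the Kolmogorov distance from the law of $\tilde Q_n$ to the set of nondegenerate normal laws. Each $d_n$ is continuous, and $d_n\to0$ pointwise. A second application of Baire's theorem gives a nonempty open set $\mathcal O\subset\mathcal O_1$ and an integer $n_0$ such that
$$d_n(f)\le\varepsilon/2\quad\text{for all }f\in\mathcal O,\ n\ge n_0. \tag{5.4}$$

*A family with a gap.* Take a member of $\mathcal O$. Mix it slightly with the member of $\mathcal B$ that is constant on each of $[0,\tau]$ and $(\tau,2\tau]$. The result lies in $\mathcal O$ and is bounded away from both $0$ and $2/\tau$.

Let $a\in(0,\tau)$ be its quantile of order $p$. For $b>a$ close to $a$, remove the mass on $(a,b)$ and spread it uniformly over $[b,\tau]$. This produces $g\in\mathcal O$ which vanishes on $(a,b)$ and is bounded away from $0$ and $2/\tau$ on the rest of $[0,2\tau]$. Define
$$g_\lambda=g\,(1+\lambda\varphi),\qquad \varphi=\frac1pI_{[0,a]}-\frac2{1-p}I_{[b,\tau]}.$$
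For small $|\lambda|$, the density $g_\lambda$ belongs to $\mathcal O$, and its distribution function equals $p+\lambda$ on $[a,b]$.

Let $P_j$ be the law of the sample when $\lambda=jn^{-1/2}$. Only integers $j=O(\log n)$ and large $n$ will be used. For adjacent values of $j$, in either order, the density ratio for one observation is $1+n^{-1/2}\psi$, where $\psi$ has mean zero and $|\psi|\le2c_p$. By Hoeffding's lemma, the $k$th moment of the likelihood ratio of the sample is at most
$$\{E\exp(kn^{-1/2}\psi)\}^n\le\exp(c_0k^2).$$
Hölder's inequality now gives (5.2) for adjacent $P_j$.

By (5.4), the law of $\tilde Q_n$ under $P_j$ is within $\varepsilon$ of some $N(m_j,s_j^2)$. Lemma 5.1 yields
$$s_{j\pm1}\le e^\theta s_j,\qquad|m_{j\pm1}-m_j|\le Bs_j. \tag{5.5}$$

*Necessity in (a).* If $n^{1/2}r_n/\log n$ does not tend to infinity, there is an $R>0$ such that $ir_n\le Rn^{-1/2}\log n$ along a subsequence. Take $\theta=1/(8R)$ above, work along the subsequence, and put $\ell=\lceil R\log n\rceil+1$.

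Under $P_\ell$, the level of the gap exceeds $p+ir_n$, and the density is bounded below on $[0,a]$. Thus (5.3) implies that $|\tilde Q_n-a|\le C\ell n^{-1/2}$ with probability at least $0.9$. In the same way, under $P_{-\ell}$, one has $|\tilde Q_n-b|\le C\ell n^{-1/2}$ with probability at least $0.9$.

An interval with normal probability above $0.8$ contains the mean, and its half-length exceeds the standard deviation. Hence
$$m_\ell\to a,\qquad m_{-\ell}\to b,\qquad s_\ell\le C\ell n^{-1/2}.$$
Iterating (5.5) gives
$$|m_{-\ell}-m_\ell|\le2\ell Be^{2\theta\ell}s_\ell=O\big((\log n)^2n^{2\theta R-1/2}\big)=O\big((\log n)^2n^{-1/4}\big).$$
This tends to zero, which contradicts $b>a$.

*Part (b).* Take $\theta=1$. Normality with centering $\xi_p$ implies that, for each $f\in\mathcal B$ and all large $n$,
$$P_f(F(\tilde Q_n)>p)\le0.6,\qquad P_f(F(\tilde Q_n)<p)\le0.6. \tag{5.6}$$
These are closed conditions on $f$. They can therefore be included in the second application of Baire's theorem, so that (5.6) holds on $\mathcal O$ for $n\ge n_0$.

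It follows that $P_1(\tilde Q_n\ge a)\le0.6$ and $P_{-1}(\tilde Q_n\le b)\le0.6$. Since $\Phi(0.3)>0.61$,
$$m_1\le a+0.3s_1,\qquad m_{-1}\ge b-0.3s_{-1}.$$
Together with (5.5), this shows that $s_1\ge c$ for some $c>0$ not depending on $n$. Consequently,
$$P_1(\tilde Q_n\le a-0.7c)\ge P_1(\tilde Q_n\le m_1-s_1)\ge\Phi(-1)-\varepsilon>0.1.$$
For large $n$, the level of the point $a-0.7c$ is below $p$ by a fixed amount. Since $ir_n\to0$, this contradicts (5.3). ∎

The cost in Theorem 5.1 need not be paid at smooth distributions. By Corollary 2.1(c), the estimator in part (a) has the same limit law about $\xi_p$ as the product-limit quantile whenever the density is positive and Lipschitz near $\xi_p$.
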